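# On the limits of mutual exclusion for extremal solutions of the conjugate discrete-time Riccati equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate discrete-time algebraic Riccati equation with matrix coefficients cannot have one Hermitian solution with $R+B^H\overline XB>0$ and another with $R+B^H\overline XB<0$. Its two pairs of extremal solutions therefore exclude each other. In this paper we determine how far this exclusion extends. For approximate solutions of order $n$, under norm bounds on the closed-loop data of one of them, we find the exact largest increase in the number of negative eigenvalues of $R+B^H\overline XB$. We also give a lower bound on the residual needed to reverse the sign, which is sharp whenever the number of inputs divides $n$. On a Hilbert space, the exclusion survives for approximately controllable systems and under the usual stabilizability hypotheses, but fails completely in general. We construct a single-input operator equation with $R=1$ and $H=0$ that has exactly four solutions, namely the four extremal ones. All sixteen existence patterns of these solutions occur on Hilbert spaces, whereas exactly seven occur for matrices.

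## 1. Introduction

We consider the conjugate discrete-time algebraic Riccati equation (CDARE)

$$X=\mathcal R(X):=A^H\overline XA-A^H\overline XBR_X^{-1}B^H\overline XA+H,\qquad R_X:=R+B^H\overline XB. \tag{1.1}$$

Here $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, the weights $H$ and $R$ are Hermitian, and $R$ is nonsingular. The unknown lies in $\mathrm{dom}(\mathcal R)$, the set of Hermitian $X$ with $\det R_X\ne0$. The equation comes from linear quadratic control of antilinear systems [3, 10].

Let $\mathbb R_=$ be the solution set of (1.1), and let $\mathbb P$ and $\mathbb E$ be the sets on which $R_X>0$ and $R_X<0$. Chiang [2] gave sufficient conditions for the existence of each of

$$\mathbf{X_M}=\max(\mathbb R_=\cap\mathbb P),\quad \mathbf{X_m}=\min(\mathbb R_=\cap\mathbb P),\quad \mathbf{Y_M}=\max(\mathbb R_=\cap\mathbb E),\quad \mathbf{Y_m}=\min(\mathbb R_=\cap\mathbb E),$$

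where max and min denote greatest and least elements. He also asked whether the four can coexist, and showed that they cannot. If $H\in\mathrm{dom}(\mathcal R)$, then $\mathbb R_=$ meets at most one of $\mathbb P$ and $\mathbb E$ [2, Theorem 4.1]. If $R>0$ and $H\ge0$, then $X\ge\mathcal R(X)$ implies $X\in\mathbb P$ [2, Corollary 3.1].

For the ordinary matrix equation (DARE), it is classical that the Popov function fixes the inertia of $R_X$ on the solution set; see [7]. Malinen [5] relates a class of solutions of operator DAREs with bounded transfer function to factorizations of the Popov function. Extremal operator solutions for passive systems are treated in [1]. Perturbation bounds such as those in [6] control the change in the stabilizing solution, whereas exclusion is a statement about all solutions. To our knowledge, neither the size of the error that exclusion tolerates nor the coexistence of extremal operator solutions has been determined, for the CDARE or for the DARE.

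The following example shows that the tolerated error can be very small.

**Example 1.1.** Let $n=27$, $B=e_1$, $R=1$ and $A=2N_{27}$, where $N_k$ is the $k\times k$ lower shift matrix. For $H=0$ the only solution is $0=\mathbf{X_M}=\mathbf{X_m}$. For $H=-2^{-52}I$ the only solution is

$$Y=-\tfrac13\,2^{-52}\,\mathrm{diag}(4^{27}-1,\dots,4^2-1,4-1),$$

and $R_Y\approx-1/3$, so $Y=\mathbf{Y_M}=\mathbf{Y_m}$ (see Remark 3.1). A change in $H$ at the level of double precision roundoff exchanges the two pairs.

Chains of this kind are a familiar source of exponential ill-conditioning in control [8]. We prove that they are the worst case for exclusion.

In infinite dimensions it is easy to obtain both signs. For the unilateral shift with $B=e_1$, $R=1$ and $H=0$, every real multiple $X=cI$ with $c\ne-1$ is a solution, and $R_X=1+c$. But this equation has no extremal solution, and we show that the same is true of every approximately controllable equation with solutions of both signs. Our main construction shows that all four extremal solutions can nevertheless coexist.

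Table 1 summarizes the results. The numbers $a$, $g$ and $h$ bound the closed-loop matrix, the quadratic coefficient and the residual, as in Definition 3.1.

| Setting | Result | Theorem |
|---|---|---|
| Order $n$, any $m$ | $R_X$ gains no negative eigenvalue if $gh\le\sigma_{\min}(I-aN_n)^2$; the largest gain is found for every $h$ | 3.1 |
| Order $n$, $m$ inputs | Sign reversal needs $gh>(a^2-1)/(a^{2n/m}-1)$, read as $m/n$ if $a=1$; sharp if $m\mid n$ | 3.2 |
| Hilbert space; approximately controllable, or $\mathbb T\cup\mathbb O\neq\emptyset$ (Section 2.1) | The two extremal pairs exclude each other | 4.1 |
| Hilbert space, $m=1$ | Every existence pattern occurs | 4.2 |

*Table 1. The scope of mutual exclusion.*

Section 2 collects notation and identities. Section 3 treats approximate matrix solutions, Section 4 treats operator equations, and Section 5 concludes.

## 2. Preliminaries

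### 2.1. Definitions and notations

For Hermitian $M$ we write $M[x]=x^HMx$. We denote by $\nu(M)$ the number of its negative eigenvalues and by $\lambda_j(M)$ its $j$th largest eigenvalue. Put $G=BR^{-1}B^H$ and, for $X\in\mathrm{dom}(\mathcal R)$,

$$F_X=R_X^{-1}B^H\overline XA,\qquad T_X=A-BF_X=(I+G\overline X)^{-1}A,\qquad G_X=BR_X^{-1}B^H.$$

The residual of $X$ is $\mathcal E(X)=X-\mathcal R(X)$. As in [2], $\mathbb R_\le$ and $\mathbb R_\ge$ are the sets on which $\mathcal E(X)\le0$ and $\mathcal E(X)\ge0$. The sets $\mathbb T$ and $\mathbb O$ consist of those $X$ for which the spectrum of $\overline{T_X}T_X$ lies strictly inside, respectively strictly outside, the unit circle. The existence theorem [2, Theorem 3.1] assumes that one of them is nonempty.

An *operator CDARE* is (1.1) with $\mathbb C^n$ replaced by $\ell^2$, conjugation taken entrywise, and all coefficients and solutions bounded. The number $m$ remains finite.

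For a state $x$ and an input $u$, put $x^+=\overline{Ax+Bu}$. A *trajectory* is a sequence $(x_t,u_t)$ with $x_{t+1}=\overline{Ax_t+Bu_t}$. Trajectories form a real vector space. The system is *approximately controllable* if the states reachable from $0$ in finitely many steps are dense.

### 2.2. Some useful identities

The following standard identities hold for both matrices and operators. The first is the dissipation identity of linear quadratic theory [9].

**Proposition 2.1.** *Let $X,Y\in\mathrm{dom}(\mathcal R)$ and $D=X-Y$. For all $x$ and $u$,*

$$H[x]+R[u]+X[x^+]-X[x]=R_X[u+F_Xx]-\mathcal E(X)[x], \tag{2.1}$$

$$D[x^+]-D[x]=R_X[u+F_Xx]-R_Y[u+F_Yx]-(\mathcal E(X)-\mathcal E(Y))[x]. \tag{2.2}$$

*Moreover,*

$$\mathcal R(X)-\mathcal R(Y)=T_X^H\overline DT_Y. \tag{2.3}$$

*Conversely, let $X$ be Hermitian. If the left side of (2.1) equals $Q[u+Fx]$ for a nonsingular Hermitian $Q$ and a linear $F$, then $X\in\mathbb R_=$, $R_X=Q$ and $F_X=F$.*

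*Proof.* Since $X[x^+]=\overline X[Ax+Bu]$, completing the square in $u$ gives (2.1), and comparing coefficients gives the converse. Subtraction gives (2.2). Identity (2.3) follows from

$$\mathcal R(X)-H=A^H(I+\overline XG)^{-1}\overline XA,\qquad \mathcal R(Y)-H=A^H\overline Y(I+G\overline Y)^{-1}A.\qquad\square$$

**Lemma 2.1.** *Let $A=\mathrm{diag}(\mu_1,\dots,\mu_n)$ with $\mu_i>0$ and $\mu_i\mu_j\neq1$ for all $i,j$. Let $B=e_1$, $H=0$ and $R=\rho\in\{1,-1\}$. The solutions of (1.1) are $0$ and the matrices*

$$Z=\rho(\mu_1^2-1)yy^T,\qquad y\text{ real},\quad y_1=1,\quad y_j=0\text{ if }\mu_j\ne\mu_1.$$

*Each of the latter has $R_Z=\rho\mu_1^2$.*

*Proof.* With $r=\rho+Z_{11}$, the equation reads

$$Z_{ij}=\mu_i\mu_j\big(\overline{Z_{ij}}-\overline{Z_{i1}}\,\overline{Z_{1j}}/r\big).$$

As $\mu_i\mu_j\ne1$, the first row determines $Z$. That row satisfies $Z_{1j}=\mu_1\mu_j(\rho/r)\overline{Z_{1j}}$. If $Z_{11}=0$, then $r=\rho$ and the row vanishes. Otherwise $r=\rho\mu_1^2$, so $Z_{1j}$ is real and vanishes unless $\mu_j=\mu_1$. Substitution shows that the listed matrices are solutions. $\square$

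We write $\mathcal Z(n,\lambda,\rho)$ for this solution set when $A=\lambda I_n$. For $n=1$ it is a chain of two elements. For $n=2$ its nonzero elements are pairwise incomparable. It then has a minimum and no maximum if $\rho(\lambda^2-1)>0$, and a maximum and no minimum if $\rho(\lambda^2-1)<0$.

## 3. The definiteness of $R_X$ for approximate solutions

In this section the coefficients are matrices and $a,g,h>0$.

**Definition 3.1.** A pair $(X,Y)$ in $\mathrm{dom}(\mathcal R)$ is *$(a,g,h)$-admissible* if

$$\|T_X\|\le a,\qquad G_X\le gI,\qquad \mathcal E(X)-\mathcal E(Y)\le hI.$$

No bound is placed on $\|Y\|$ or on $\|X-Y\|$. The last condition holds, for instance, if $X$ is a solution and $Y$ solves the equation with $H$ replaced by $H+\delta H$, where $\delta H\ge-hI$. For $X=0$ and $Y\in\mathbb R_\ge$, all three conditions follow from $\|A\|\le a$, $G\le gI$ and $H\ge-hI$.

### 3.1. The change of inertia

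Let $\sigma_k=\sigma_{\min}(I-aN_k)$. This sequence is positive and nonincreasing. It equals $2\sin\frac{\pi}{4k+2}$ for $a=1$ and decays exponentially for $a>1$. The upper bound below is an index count of Sturm type.

**Theorem 3.1.** *Let $k$ be the least positive integer with $gh>\sigma_k^2$, and let $k=\infty$ if there is none. Over all CDAREs of order $n$, with any number of inputs, and all $(a,g,h)$-admissible pairs,*

$$\max\big(\nu(R_Y)-\nu(R_X)\big)=\lfloor n/k\rfloor .$$

*Proof.* Compute the inertia of $\begin{bmatrix}R_X&B^H\\B&gI\end{bmatrix}$ from its two Schur complements. Since $G_X\le gI$, we get $\nu(R_X-g^{-1}B^HB)=\nu(R_X)$. Hence $R_X[v]\ge g^{-1}\|Bv\|^2$ on a subspace $\mathcal U\subseteq\mathbb C^m$ of codimension $\nu(R_X)$.

Fix a positive integer $\ell\le k$, and consider trajectories with $x_0=0$ and inputs $u_0,\dots,u_{\ell-1}$. Put $v_t=u_t+F_Xx_t$ and $w_t=u_t+F_Yx_t$. Both $(v_t)$ and $(w_t)$ are real-linear coordinates on this space. The form $\Omega=\sum_tR_Y[w_t]$ is therefore negative definite on a subspace of real dimension $2\ell\nu(R_Y)$.

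Now impose $x_\ell=0$ and $v_t\in\mathcal U$ for all $t$. This defines a subspace of real codimension at most $2n+2\ell\nu(R_X)$. On it, summing (2.2) gives

$$\Omega\ge g^{-1}\sum_{t=0}^{\ell-1}\|Bv_t\|^2-h\sum_{t=1}^{\ell-1}\|x_t\|^2 .$$

If $\ell=1$, the right side is nonnegative. If $\ell>1$, put $\xi=(\|x_t\|)_{t=1}^{\ell-1}$ and $\beta=(\|Bv_t\|)_{t=0}^{\ell-2}$. From $\|x_{t+1}\|\le a\|x_t\|+\|Bv_t\|$ we obtain $\xi\le(I-aN_{\ell-1})^{-1}\beta$ entrywise. Thus $\sigma_{\ell-1}\|\xi\|\le\|\beta\|$, and $gh\le\sigma_{\ell-1}^2$ again gives $\Omega\ge0$. Comparing dimensions yields

$$\ell\,(\nu(R_Y)-\nu(R_X))\le n.$$

Take $\ell=k$, or let $\ell\to\infty$ if $k=\infty$, to obtain the upper bound.

If $k>n$, the bound is attained with $X=Y$. Otherwise consider the equation of order $k$ with

$$A=aN_k,\qquad B=\sqrt g\,I,\qquad R=I,\qquad H=-h'I,\qquad \sigma_k^2/g<h'\le h.$$

Define $y_k=-h'$ and $y_j=-h'+a^2y_{j+1}/(1+gy_{j+1})$. These are rational functions of $h'$ that vanish at $h'=0$, so we may choose $h'$ with all $1+gy_j\ne0$. Then $Y=\mathrm{diag}(y_j)$ is a solution, and $(0,Y)$ is admissible.

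Choose a real $\xi\neq0$ such that $\beta=(I-aN_k)\xi$ has norm $\sigma_k\|\xi\|$. The inputs $u_{t-1}=g^{-1/2}\beta_te_t$ for $1\le t\le k$, followed by $u_k=0$, take $x_0=0$ through the states $x_t=\xi_te_t$ to $x_{k+1}=0$. Summing (2.1) gives

$$\sum_tR_Y[u_t+F_Yx_t]=g^{-1}\|\beta\|^2-h'\|\xi\|^2<0,$$

so $\nu(R_Y)\ge1$. A direct sum of $\lfloor n/k\rfloor$ copies, padded with states on which $A$, $B$ and $H$ vanish, attains the bound. $\square$

**Corollary 3.1.**

1. *If $X\in\mathbb R_\le$ and $Y\in\mathbb R_\ge$, then $\nu(R_Y)\le\nu(R_X)$. In particular, $R_X$ has the same inertia at all solutions.*
2. *If $R>0$, $\|A\|\le a$, $\|G\|\le g$ and $H\ge-(\sigma_n^2/g)I$, then $\mathbb R_\ge\subseteq\mathbb P$. The constant $\sigma_n^2/g$ cannot be increased.*

*Proof.* For part 1, the pair is admissible for suitable $a,g$ and every $h>0$. For part 2, take $X=0$. The examples in the proof of Theorem 3.1 show sharpness. $\square$

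Part 1 removes the assumption $H\in\mathrm{dom}(\mathcal R)$ from [2, Theorem 4.1]. Part 2 is the best extension of the inclusion in [2, Corollary 3.1] in terms of $n$, $a$ and $g$.

### 3.2. The reversal of sign

Passing from $\mathbb P$ to $\mathbb E$ requires all $m$ eigenvalues to change sign, and this has its own threshold. For $t\ge0$ put

$$s(t)=\frac{a^{2t}-1}{a^2-1}\quad(a\ne1),\qquad s(t)=t\quad(a=1).$$

**Theorem 3.2.** *If a CDARE of order $n$ with $m$ inputs has an $(a,g,h)$-admissible pair with $X\in\mathbb P$ and $Y\in\mathbb E$, then*

$$gh\,s(n/m)>1.$$

*Conversely, such an equation and pair exist whenever $gh\,s(\lfloor n/m\rfloor)>1$.*

*Proof.* Put $D=X-Y$ and $T=T_X$. Since $R_X>0>R_Y$, identity (2.2) gives

$$D[x]\le h\|x\|^2+\overline D[Tx+Bv]\quad\text{for all }x,v. \tag{3.1}$$

Also $B^H\overline DB=R_X-R_Y>R_X\ge g^{-1}B^HB$, so $B$ has rank $m$.

Let $P\ge\overline D$ be the positive part of $\overline D$. Partition it according to $\operatorname{ran}B\oplus(\operatorname{ran}B)^\perp$. Then $p:=\lambda_{\min}(P_{11})>1/g$. Put

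$$P'=0\oplus(P_{22}-P_{21}P_{11}^{-1}P_{12}),$$

so that $P'[y]=\min_vP[y+Bv]$ and $0\le P'\le P$. By (3.1), $D\le hI+T^HP'T$. Since $D$ and $\overline D$ have the same eigenvalues, it follows that

$$\lambda_j(P)\le h+a^2\lambda_j(P'),\qquad 1\le j\le n. \tag{3.2}$$

It suffices to prove $p\le h\,s(n/m)$. We distinguish three cases.

*Case $a=1$.* Summing (3.2) gives $\operatorname{tr}P\le nh+\operatorname{tr}P_{22}$. Hence $mp\le\operatorname{tr}P_{11}\le nh$.

*Case $a>1$.* Put $c=(a^2-1)/h$. Then (3.2) gives $\det(I+cP)\le a^{2n}\det(I+cP')$. The Schur complement of $I+cP_{11}$ in $I+cP$ is at least $I+c(P_{22}-P_{21}P_{11}^{-1}P_{12})$. Therefore

$$\det(I+cP)\ge\det(I+cP_{11})\det(I+cP').$$

Thus $(1+cp)^m\le a^{2n}$, which is the claim.

*Case $a<1$.* By (3.2) and $P'\le P$, we have $\|P\|\le h/(1-a^2)$. Take $h'>h$ and $c=(a^2-1)/h'<0$, so that $I+cP>0$. Now (3.2) gives $\det(I+cP)\ge a^{2n}\det(I+cP')$. Fischer's inequality [4] and $0\oplus P_{22}\ge P'$ give

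$$\det(I+cP)\le\det(I+cP_{11})\det(I+cP_{22})\le(1+cp)^m\det(I+cP').$$

Thus $a^{2n}\le(1+cp)^m$, that is, $p\le h's(n/m)$. Let $h'\downarrow h$.

For the converse, put $\ell=\lfloor n/m\rfloor$ and take

$$A=aN_\ell,\quad B=\sqrt g\,e_1,\quad R=1,\quad H=-hI,\quad Y=-h\,\mathrm{diag}(s(\ell),\dots,s(1)). \tag{3.3}$$

Then $R_Y=1-gh\,s(\ell)<0$, $B^HYA=0$ and $Y=A^HYA+H$. So $Y$ is a solution in $\mathbb E$, and $(0,Y)$ is admissible. Take $m$ copies and pad as before. $\square$

**Remark 3.1.** In (3.3) the matrix $T_Y=A$ is real and nilpotent. Iterating (2.3) shows that $Y$ is the only solution. For the same reason, $0$ is the only solution when $H=0$. This justifies Example 1.1.

## 4. Extremal solutions of operator equations

### 4.1. When exclusion survives

**Theorem 4.1.** *Suppose that an operator CDARE has solutions in both $\mathbb P$ and $\mathbb E$. Then:*

1. *$\mathbb T=\mathbb O=\emptyset$.*
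2. *If the system is approximately controllable, none of $\mathbf{X_M},\mathbf{X_m},\mathbf{Y_M},\mathbf{Y_m}$ exists.*

*Proof.* Let $X\in\mathbb P$ and $Y\in\mathbb E$ be any two solutions, and put $D=X-Y$. By (2.2),

$$D[x^+]-D[x]=R_X[u+F_Xx]+(-R_Y)[u+F_Yx]\ge0. \tag{4.1}$$

1\. Suppose $Z\in\mathbb T$. Start from $x_0=0$ with $u_0\ne0$, and use $u_t=-F_Zx_t$ afterwards. Then $x_t\to0$, although $D[x_t]\ge D[x_1]>0$ for $t\geq1$. This is impossible.

Suppose $Z\in\mathbb O$. Then $T_Z$ is invertible, and hence so are $A$ and $T_X$. Take $v\ne0$, and put $x_0=-T_Z^{-1}Bv$ and $u_0=v-F_Zx_0$, so that $x_1=0$. Extend the trajectory backwards with $u_t=-F_Zx_t$. Then $x_t\to0$ as $t\to-\infty$, so every increment in (4.1) vanishes. In particular $u_0=-F_Xx_0$, whence $T_Xx_0=0$ and $Bv=0$. This contradicts $B^H\overline DB=R_X-R_Y>0$.

2\. For a trajectory from $x_0=0$ to $x_N=x$, put

$$K[x]=\sum_{t<N}R_X[u_t+F_Xx_t].$$

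After padding with initial zeros, this is a nonnegative real quadratic form on trajectories of a common length. By (4.1) it is at most $\|D\|\,\|x\|^2$, so it depends only on $x$. Multiplying $(x_t,u_t)$ alternately by $i$ and $-i$ shows that $K[ix]=K[x]$.

By density, $K$ extends to a bounded Hermitian form $K\ge0$ with

$$K[x^+]-K[x]=R_X[u+F_Xx].$$

In particular $K\ne0$. By Proposition 2.1, the operators $X\pm\frac12K$ are solutions with $R_{X\pm K/2}=(1\pm\frac12)R_X>0$. So $X$ is neither greatest nor least in $\mathbb R_=\cap\mathbb P$. The same argument applies to $Y$, using the last term of (4.1). $\square$

### 4.2. An auxiliary equation with exactly two solutions

The proof of Theorem 4.1 shows what a counterexample must prevent: no solution may be deformed along the reachable states. We use a shift whose weights admit only one uniformly bounded form, up to scale, on each half-line.

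For $1\le p<q\le3$, let $L_{pq}$ be the real symmetric $3\times3$ matrix with eigenvalue $9$ on $e_p+e_q$, eigenvalue $1/9$ on $e_p-e_q$, and eigenvalue $1$ on the remaining unit vector. Put

$$J_+=\mathrm{diag}(-2,2,-2),\quad \mathcal L_+=\{L_{12},L_{23}\},\qquad J_-=\mathrm{diag}(2,2,-2),\quad \mathcal L_-=\{L_{13},L_{23}\}.$$

Then $LJ_\pm L=J_\pm$ for $L\in\mathcal L_\pm$.

**Lemma 4.1.** *Let $Z\in\mathbb C^{3\times3}$. If $\sup_{k\in\mathbb Z}\|L^kZL^k\|<\infty$ for both $L\in\mathcal L_\pm$, then $Z$ is a multiple of $J_\pm$.*

*Proof.* In the eigenbasis of $L_{pq}$, only entries that pair two eigenvalues with product $1$ can be nonzero. In the standard basis this implies $Z_{pp}+Z_{qq}=0$, and that the remaining row and column vanish off the diagonal. The two choices of $L$ give the claim. $\square$

Define $W_0,W_1,\dots$ by concatenating blocks

$$I,\ L,\ \dots,\ L^{N-1},\ L^N,\ L^{N-1},\ \dots,\ L.$$

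Here $L$ runs cyclically through the two elements of $\mathcal L_+$ and their inverses, and each $N$ exceeds the total length of the earlier blocks. Define $W_{-1},W_{-2},\dots$ in the same way from $\mathcal L_-$. These real symmetric matrices have three properties.

- **(W1)** $\|(W_{j+1}W_j^{-1})^{\pm1}\|\le9$ for all $j$.
- **(W2)** Every integer power of each $L\in\mathcal L_\pm$, including $I$, occurs infinitely often as $j\to\pm\infty$.
- **(W3)** $\|W_j^{-1}e_1\|\ge\frac12\,3^{|j|}$ infinitely often in each direction.

For (W3), note that $L^N$ occurs at a position $|j|\le2N$, and that $\|L_{1q}^{\pm N}e_1\|\ge9^N/\sqrt2$.

Let $\mathcal H_0$ be the space of sequences $x=(x(j))_{j\in\mathbb Z}$ in $\mathbb C^3$ with

$$\|x\|^2=\sum_j\|W_jx(j)\|^2<\infty.$$

The map $x\mapsto(W_jx(j))$ identifies it with $\ell^2$ and commutes with conjugation. By (W1), the shift $(Sx)(j+1)=x(j)$ is bounded and invertible. Let $b$ be the sequence with $e_1$ at position $0$ and zeros elsewhere, and put $f(x)=e_1^Tx(-1)$. The Hermitian form

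$$J[x]=\sum_{j\ge0}J_+[x(j)]+\sum_{j<0}J_-[x(j)]$$

is bounded, because $W_j$ preserves the form at position $j$.

**Lemma 4.2.** *The CDARE on $\mathcal H_0$ with $A=S$, $B=b$, $R=1$ and $H=0$ has exactly two solutions, $0$ and $J$. Moreover, $R_J=-1$ and $F_J=2f$.*

*Proof.* We have

$$|u|^2+J[x^+]-J[x]=|u|^2-2|f(x)+u|^2-2|f(x)|^2=-|u+2f(x)|^2,$$

so $J$ is a solution with the stated data. Now let $X$ be any solution, and write $r=R_X$ and $F=F_X$.

*Step 1: limits at both ends.* Put $\tau x=\overline{Sx}$. By (2.1), $X[\tau x]-X[x]=r|Fx|^2$, so $X[\tau^tx]$ is monotone in $t\in\mathbb Z$. If $x$ is supported at one position, (W2) shows that this sequence is bounded along a subsequence in each direction. Hence $\sum_t|F\tau^tx|^2<\infty$. By additivity the same holds for all finitely supported $x$.

For such $x$, the limits $X_\pm[x]=\lim_{t\to\pm\infty}X[\tau^tx]$ therefore exist. They are Hermitian forms, and

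$$X[x]=X_-[x]+r\sum_{t<0}|F\tau^tx|^2,\qquad X_+[x]-X_-[x]=r\sum_{t\in\mathbb Z}|F\tau^tx|^2. \tag{4.2}$$

*Step 2: the form of the limits.* Write $X[x]=\sum_{i,j}x(i)^HX_{ij}x(j)$. Then $\|W_i^{-1}X_{ij}W_j^{-1}\|\le\|X\|$, so (W1) gives

$$\|W_j^{-1}X_{ij}W_j^{-1}\|\le9^{|i-j|}\|X\|.$$

The block $(X_\pm)_{ij}$ is the limit of $X_{i+t,j+t}$, conjugated when $t$ is odd. Let $t\to\pm\infty$ through values for which $W_{j+t}$ is a fixed power of some $L\in\mathcal L_\pm$. By (W2) and Lemma 4.1, $(X_\pm)_{ij}$ is a multiple of $J_\pm$.

Split $x$ into its three scalar sequences $x^1,x^2,x^3$. We have shown that, for some Hermitian forms $q_\pm$,

$$X_+[x]=-q_+[x^1]+q_+[x^2]-q_+[x^3],\qquad X_-[x]=q_-[x^1]+q_-[x^2]-q_-[x^3].$$

By (4.2), $X_+-X_-$ is semidefinite. It equals $q_+-q_-$ on the second component and $q_--q_+$ on the third. Hence $q_+=q_-$, and $F$ vanishes on these two components. For $x$ in the first component we get

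$$X_\pm[x]=\pm\frac r2\sum_t|F\tau^tx|^2. \tag{4.3}$$

Thus $(r,F)$ determines $q_\pm$. By (4.2) and density, it determines $X$.

*Step 3: determination of $(r,F)$.* Let $\gamma_j$ be the value of $F$ on the sequence with $e_1$ at position $j$, and let $C$ denote complex conjugation. Regard $\varphi_k=\gamma_{k-1}C^k$ as a real $2\times2$ matrix acting on $\mathbb C=\mathbb R^2$. By Step 1, these matrices are square summable. On $|z|=1$ define the $L^2$ matrix functions

$$U(z)=I+\sum_{k\ge1}\varphi_kz^k,\qquad V(z)=-I+\sum_{k\le0}\varphi_kz^k,\qquad \Phi=U+V.$$

We use the same letters for the corresponding convolutions.

Given finitely supported complex sequences $\xi$ and $\eta$, put

$$u_t=\eta_t-\xi_t,\qquad x_t(j)=\begin{cases}(C^{j+1}\xi_{t-j-1})\,e_1,&j<0,\\ (C^{j+1}\eta_{t-j-1})\,e_1,&j\ge0.\end{cases}$$

This is a trajectory, and $u_t+Fx_t=(U\eta+V\xi)_t$. For large $|t|$ it satisfies $x_{t+1}=\tau x_t$. For all $k\in\mathbb Z$ we have $F\tau^kx_t=(\Phi\xi)_{t+k}$ when $t\ll0$, and $F\tau^kx_t=(\Phi\eta)_{t+k}$ when $t\gg0$. Summing (2.1) over all $t$ and using (4.3) gives

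$$\|\eta-\xi\|^2+\frac r2\|\Phi\eta\|^2+\frac r2\|\Phi\xi\|^2=r\|U\eta+V\xi\|^2,$$

with unweighted $\ell^2$ norms. Polarize this identity and compare Fourier coefficients. Almost everywhere on the circle,

$$U^HU=V^HV,\qquad V^HU=-r^{-1}I.$$

So $V=-r^{-1}U^{-H}$, and $U^HU=r^{-2}(U^HU)^{-1}$. Hence $U^HU=|r|^{-1}I$ and $V=-\operatorname{sgn}(r)U$.

But $U$ contains only nonnegative powers of $z$, and $V$ only nonpositive powers. Therefore $U=I$, $|r|=1$ and $\Phi=(1-r)I$. This means that $(r,F)$ is $(1,0)$ or $(-1,2f)$. By Step 2, $X=0$ or $X=J$. $\square$

The rapid growth in (W3) has not yet been used. It will keep the two sets of solutions independent when further states are attached.

**Lemma 4.3.** *Let $T$ be $S$ or $T_J=S-2bf$. Suppose that a bounded linear functional $y$ on $\mathcal H_0$ satisfies $yT-\mu y=\gamma f$, where $\mu,\gamma\in\mathbb C$. If $\gamma=0$, or if $1/3\le|\mu|\le3$, then $y=0$ and $\gamma=0$.*

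*Proof.* Write $y(x)=\sum_jy_j^Tx(j)$, where $\sum_j\|W_j^{-1}y_j\|^2<\infty$. The equation says that

$$y_{j+1}=\mu y_j\quad(j\ne-1),\qquad \mathrm{diag}(\pm1,1,1)\,y_0-\mu y_{-1}=\gamma e_1.$$

Recall that $W_j=I$ infinitely often in each direction. If $|\mu|\ge1$, this forces $y_j=0$ for $j\ge0$, and then $y_j=-\gamma\mu^je_1$ for $j<0$. If $|\mu|<1$, it forces $y_j=0$ for $j<0$, and then $y_j=\pm\gamma\mu^je_1$ for $j\ge0$. So $\gamma=0$ implies $y=0$. When $1/3\le|\mu|\le3$, (W3) forces $\gamma=0$. $\square$

### 4.3. The coexistence of $\mathbf{X_M}$, $\mathbf{X_m}$, $\mathbf{Y_M}$ and $\mathbf{Y_m}$

Choose $n_1,n_2\in\{1,2\}$, $\lambda_1\in\{2,\frac12\}$ and $\lambda_2\in\{3,\frac13\}$. Let $c_i$ be the first unit vector of $\mathbb C^{n_i}$, and put $\mathcal K=\mathbb C^{n_1}\oplus\mathbb C^{n_2}$. On $\mathcal H_0\oplus\mathcal K$ take

$$A=\begin{bmatrix}S&0&0\\0&\lambda_1I&0\\2c_2f&0&\lambda_2I\end{bmatrix},\qquad B=\begin{bmatrix}b\\c_1\\c_2\end{bmatrix},\qquad R=1,\qquad H=0. \tag{4.4}$$

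The operator $A$ is real, bounded and invertible. The first finite block is driven by $u$, and the second by $u+2f(x)$. These are the two expressions that are squared in (2.1) for the two solutions of Lemma 4.2.

**Proposition 4.1.** *For the data (4.4),*

$$\mathbb R_=\cap\mathbb P=\{0\oplus Z\oplus0:\ Z\in\mathcal Z(n_1,\lambda_1,1)\},$$

$$\mathbb R_=\cap\mathbb E=\{J\oplus0\oplus Z:\ Z\in\mathcal Z(n_2,\lambda_2,-1)\}.$$

*Proof. Step 1: reduction to Lemma 4.2.* Let $X$ be a solution. Let $e$ be a standard unit vector of $\mathcal K$, so that $Ae=\lambda e$ with $\lambda\in\{\lambda_1,\lambda_2\}$. Put

$$r=R_X,\quad \ell(x)=e^HXx,\quad \alpha=\ell(e),\quad \beta=F_Xe,\quad w=u+F_Xx.$$

Polarizing (2.1) against $(x,u)=(e,0)$ gives

$$\lambda\,\overline{\ell(x^+)}=\ell(x)+r\overline\beta w,\qquad(\lambda^2-1)\alpha=r|\beta|^2. \tag{4.5}$$

Suppose $\alpha=0$. Then $\beta=0$ and $\lambda\overline\ell A=\ell$, where $\overline\ell(x)=\overline{\ell(\overline x)}$. The functionals $\ell_\pm=\ell\pm\overline\ell$ thus satisfy $\ell_\pm A=\pm\lambda^{-1}\ell_\pm$. They vanish on $\mathcal K$, since $\pm\lambda^{-1}\notin\{\lambda_1,\lambda_2\}$. They then vanish on $\mathcal H_0$ by Lemma 4.3. So $Xe=0$.

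Suppose $\alpha\ne0$, and put $X'[x]=X[x]-|\ell(x)|^2/\alpha$. By (4.5),

$$|u|^2+X'[x^+]-X'[x]=r|w|^2-\frac{|\ell(x)+r\overline\beta w|^2}{\lambda^2\alpha}+\frac{|\ell(x)|^2}{\alpha}=\frac r{\lambda^2}\Big|w-\frac{\beta}{\alpha}\ell(x)\Big|^2.$$

So $X'$ is a solution, and its kernel contains both $e$ and $\ker X$.

Treating the unit vectors of $\mathcal K$ in turn, we reach a solution $X^\circ$ that vanishes on $\mathcal K$ and for which $\Delta=X-X^\circ$ has finite rank. The restriction of $X^\circ$ to $\mathcal H_0$ solves the equation of Lemma 4.2. Hence $X^\circ$ is $0$ or $J\oplus0\oplus0$.

*Step 2: the support of $\Delta$.* Put $(i,i',\rho)=(1,2,1)$ in the first case and $(i,i',\rho)=(2,1,-1)$ in the second. Then $R_{X^\circ}=\rho$, and $T=T_{X^\circ}$ equals, respectively,

$$\begin{bmatrix}S&0&0\\0&\lambda_1I&0\\2c_2f&0&\lambda_2I\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}T_J&0&0\\-2c_1f&\lambda_1I&0\\0&0&\lambda_2I\end{bmatrix}.$$

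Let $\mathcal M$ be the finite-dimensional space spanned by all functionals $z^H\Delta$ and $z^H\overline\Delta$. By (2.3), $\Delta=T_X^H\overline\Delta T$. Since $T$ is real, $\mathcal M\subseteq\mathcal MT$, and equality follows by counting dimensions.

The elements of $\mathcal M$ that vanish on $\mathcal K$ form an invariant subspace for $y\mapsto yT$. By Lemma 4.3 it contains no eigenvector, so it is zero. Restriction to $\mathcal K$ is therefore injective on $\mathcal M$, and it intertwines this map with $\lambda_1I\oplus\lambda_2I$. Consequently $\mathcal M$ is spanned by eigenvectors $y=(y^0,y^1,y^2)$ with eigenvalues $\mu\in\{\lambda_1,\lambda_2\}$.

If $T^0$ is the upper left block of $T$, each such eigenvector satisfies

$$y^0T^0-\mu y^0=-2\rho\,y^{i'}(c_{i'})\,f.$$

Lemma 4.3 gives $y^0=0$ and $y^{i'}(c_{i'})=0$. Hence $\Delta$ vanishes on $\mathcal H_0$ and on $c_{i'}$.

*Step 3: the remaining matrix equation.* Let $\pi$ select the remaining coordinates: those of $\mathbb C^{n_i}$, followed by the second coordinate of $\mathbb C^{n_{i'}}$ if there is one. Then $\Delta=\pi^HZ\pi$ for a Hermitian matrix $Z$. Moreover, $\pi B=e_1$ and $\pi T=\Lambda\pi$, where $\Lambda$ is $\lambda_iI$ or $\lambda_iI\oplus\lambda_{i'}$. With $v=u+F_{X^\circ}x$, identity (2.1) for $X^\circ$ gives

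$$|u|^2+X[x^+]-X[x]=\rho|v|^2+Z\big[\overline{\Lambda\pi x+e_1v}\big]-Z[\pi x].$$

By Proposition 2.1, $X^\circ+\pi^HZ\pi$ is a solution if and only if $Z$ solves the matrix CDARE with $A=\Lambda$, $B=e_1$, $R=\rho$ and $H=0$. In that case $R_X=R_Z$. By Lemma 2.1, these $Z$ are precisely the elements of $\mathcal Z(n_i,\lambda_i,\rho)$ extended by zero, and $R_Z$ has the sign of $\rho$. $\square$

The *existence pattern* of a CDARE is the set of those among $\mathbf{X_M},\mathbf{X_m},\mathbf{Y_M},\mathbf{Y_m}$ that exist. We call it *mixed* if it meets both $\{\mathbf{X_M},\mathbf{X_m}\}$ and $\{\mathbf{Y_M},\mathbf{Y_m}\}$.

**Theorem 4.2.**

1. *There is an operator CDARE with $m=1$, $R=1$, $H=0$ and real invertible $A$ that has exactly four solutions. They are $\mathbf{X_M},\mathbf{X_m},\mathbf{Y_M},\mathbf{Y_m}$, and the corresponding values of $R_X$ are $4,1,-1,-9$.*
2. *Each of the nine mixed patterns occurs for an operator CDARE with $m=1$, $R=1$, $H=0$ and real invertible $A$.*
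3. *The patterns of matrix CDAREs are exactly the seven that are not mixed.*

*Proof.* In (4.4) take $(n_1,\lambda_1)=(1,2)$ and $(n_2,\lambda_2)=(1,3)$. By Proposition 4.1 the solutions are

$$\mathbf{X_M}=0\oplus3\oplus0,\quad \mathbf{X_m}=0,\quad \mathbf{Y_M}=J\oplus0\oplus0,\quad \mathbf{Y_m}=J\oplus0\oplus(-8).$$

This proves part 1. For part 2, make the following two choices independently.

| $(n_1,\lambda_1)$ | Extremal solutions in $\mathbb P$ | $(n_2,\lambda_2)$ | Extremal solutions in $\mathbb E$ |
|---|---|---|---|
| $(1,2)$ | $\mathbf{X_M}$ and $\mathbf{X_m}$ | $(1,3)$ | $\mathbf{Y_M}$ and $\mathbf{Y_m}$ |
| $(2,\frac12)$ | $\mathbf{X_M}$ only | $(2,3)$ | $\mathbf{Y_M}$ only |
| $(2,2)$ | $\mathbf{X_m}$ only | $(2,\frac13)$ | $\mathbf{Y_m}$ only |

For part 3, Corollary 3.1 excludes the mixed patterns. The six sets $\mathcal Z$ used in the table realize the other nonempty patterns. The scalar equation with $A=H=R=1$ and $B=0$ has no solution and realizes the empty pattern. $\square$

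**Remark 4.1.** The equation in part 1 has $R>0$ and $H\ge0$. For matrices, these hypotheses alone rule out $\mathbf{Y_M}$ and $\mathbf{Y_m}$ [2, Corollary 3.1]. Since $J$ is indefinite, this equation also has a greatest and a least positive semidefinite solution, and a greatest and a least negative semidefinite solution. Thus all eight extremal solutions studied in [2] exist for it, although the four semidefinite ones coincide with $\mathbf{X_M}$ or with $0$.

**Remark 4.2.** Omitting the conjugations throughout gives the same four theorems for the ordinary DARE. The vector $y$ in Lemma 2.1 is then complex.

## 5. Concluding remarks

For matrices, the mutual exclusion of $(\mathbf{X_M},\mathbf{X_m})$ and $(\mathbf{Y_M},\mathbf{Y_m})$ tolerates an explicit residual. For a fixed number of inputs and a closed-loop norm bound above one, this tolerance is exponentially small in the order. On a Hilbert space, exclusion holds if the system is approximately controllable or if $\mathbb T\cup\mathbb O\ne\emptyset$. Without such a hypothesis, the existence of some of the four solutions says nothing about the existence of the others.

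Two constants remain undetermined. When $m<n$ and $m$ does not divide $n$, Theorem 3.2 only places the threshold for $gh$ between $1/s(n/m)$ and $1/s(\lfloor n/m\rfloor)$. In Theorem 3.1 the number of inputs is free, and we have not found the exact maximum for each prescribed $m$.
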